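\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.2cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\title{A Note on Optimal Liquidation via a Pathwise Isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the formula of Dolinsky and Greenstein for the
liquidation strategy which maximizes expected wealth under linear temporary
price impact. The setting is theirs: an adapted price in
$L^2(dt\otimes\mathbb P)$, a deterministic initial position whose market value
is integrable, and any filtration with the usual conditions. A deterministic
isometry removes the liquidation constraint. A single use of the orthogonality
of martingale increments then gives admissibility, optimality, uniqueness and
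the value. We illustrate the argument with fractional Brownian motion.

\medskip\noindent
\textbf{Keywords:} Optimal Liquidation, Linear Price Impact, Hardy Operator
\end{abstract}

\maketitle

\section{Preliminaries and the General Result}
\noindent
Fix a horizon $T\in(0,\infty)$ and a probability space
$(\Omega,\mathcal F,\mathbb P)$ with a complete and right continuous filtration
$(\mathcal F_t)_{0\leq t\leq T}$, where $\mathcal F_0$ may be nontrivial. The
market consists of cash, which earns no interest, and of an asset whose price
$S=(S_t)_{0\leq t\leq T}$ is adapted and RCLL (right continuous with left
limits). The price need not be a semimartingale.

Trading is subject to the linear temporary impact of Almgren and Chriss
\cite{AC}: shares bought at the rate $\phi_t$ cost $S_t+\frac{\Lambda}{2}\phi_t$
each, where $\Lambda>0$ is a constant. The investor starts with
$\Phi_0\in\mathbb R$ shares and must hold none at time $T$. Accordingly, a
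progressively measurable process $\phi$ is admissible, written
$\phi\in\mathcal A_{\Phi_0}$, if almost surely $\int_0^T\phi_t^2dt<\infty$ and
$\int_0^T\phi_tdt=-\Phi_0$. Its payoff is
\begin{equation}\label{payoff}
V^{\Phi_0,\phi}_T:=-\Phi_0S_0-\int_0^T\phi_tS_t\,dt
-\frac{\Lambda}{2}\int_0^T\phi_t^2\,dt,
\end{equation}
and the problem is to
\begin{equation}\label{problem}
\text{maximize}\quad\mathbb E\big[V^{\Phi_0,\phi}_T\big]
\quad\text{over}\quad\phi\in\mathcal A_{\Phi_0}.
\end{equation}
We take $\Phi_0S_0$ to be integrable. This is implicit in \cite{DG}, where its
expectation is part of the value. If it is not integrable, everything below
holds once the term $-\Phi_0S_0$, which no strategy affects, is deleted from the
payoff and from the value.

The purpose of this note is a simpler proof of the following result, which is
Theorem 1.1 in \cite{DG}. Stochastic integrals are taken over $(0,t]$, and
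processes defined on $[0,T)$ are set to zero at $T$.

\begin{thm}[Dolinsky and Greenstein]\label{main}
Suppose that $\mathbb E\big[\int_0^TS_t^2dt\big]<\infty$. Let $M$ be the RCLL
version of the martingale
$M_t:=\mathbb E\big[\int_0^TS_udu\,\big|\,\mathcal F_t\big]$, and put
\[
Y_t:=\frac{M_0}{T}+\int_0^t\frac{dM_u}{T-u},\qquad t\in[0,T).
\]
Then
\begin{equation}\label{strategy}
\hat\phi_t:=-\frac{\Phi_0}{T}+\frac{Y_t-S_t}{\Lambda},\qquad t\in[0,T),
\end{equation}
is admissible and is the only maximizer in \eqref{problem}, up to
$dt\otimes\mathbb P$-null sets. The maximum equals
\begin{equation}\label{value}
v:=-\frac{\Phi_0^2\Lambda}{2T}
+\mathbb E\left[\Phi_0\left(\frac{M_0}{T}-S_0\right)\right]
+\frac{1}{2\Lambda}\mathbb E\left[\int_0^T(S_t-Y_t)^2dt\right].
\end{equation}
\end{thm}

The difficulty lies in the singularity of $1/(T-u)$ at maturity. It is not
evident that $Y$ is square integrable, or that $\hat\phi$ closes the position.
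In \cite{DG} the stochastic integral is stopped at $T-1/n$ and estimated through
quadratic covariations and the It\^o isometry. An upper bound and its attainment
follow by two more passages to the limit, and liquidation is checked by
interchanging a stochastic and a Lebesgue integral.

A second route is variational. Bank, Soner and Vo\ss{} \cite{BSV} solve a
related tracking problem through a first order condition, and Nutz and Voss
\cite{NV} treat transient impact by a Hilbert space projection. The closest
result is Theorem 2.1 of Biagini and \v{Z}itkovi\'c \cite{BZ}. When
$\mathcal F_0$ is trivial and all local martingales are continuous, it shows
that $Y$ has the least $L^2$ norm among predictable processes with time integral
$M_T$. In that setting Theorem \ref{main} follows by completing a square. Their
proof obtains a minimizer by weak compactness, and identifies it through a
family of perturbations, a semimartingale decomposition and a limit.

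The proof below treats the singularity by one identity of ordinary calculus. It
needs no quadratic variation, stopping, stochastic Fubini theorem, abstract
existence result or first order condition. Stochastic integration enters only
through one integration by parts against $T-t$, which serves to read the
definition of $Y$.

The idea is as follows. An investor who knows the whole price path faces a
trivial problem, and \eqref{problem} amounts to finding the admissible strategy
nearest to hers. Taking the conditional expectation of her trading rate would in
general violate the liquidation constraint. We therefore first apply an isometry
which removes the constraint and preserves adaptedness, and condition
afterwards.

The ingredients are classical. Identity \eqref{hardy} below is a form of the
integration by parts behind Hardy's inequality. Up to time reversal, the
isometry is a version of the fact that the identity minus the averaging operator
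preserves the norm of $L^2(0,\infty)$ \cite{BHS}. The same transformation turns
a Brownian bridge into a Brownian motion (cf.\ \cite{JY}). Conditioning the
perfect foresight solution is the certainty equivalence principle of Simon
\cite{Si}, and doing so after a causal change of variables is in the spirit of
Bode and Shannon \cite{BS}. Our contribution is to combine these into a proof of
Theorem \ref{main}.

\begin{proof}[Proof of Theorem \ref{main}]
There are three steps, the first of which is deterministic.

\medskip\noindent\textbf{Step I: The isometry.}
Let $L^2_0$ be the space of $f\in L^2[0,T]$ with $\int_0^Tf_tdt=0$. For a
function $f$ which is square integrable on $[0,t]$ for every $t<T$, set
\[
F_t:=\int_0^tf_u\,du,\qquad (Df)_t:=f_t+\frac{F_t}{T-t},\qquad t\in[0,T).
\]
The function $F_t^2/(T-t)$ is locally absolutely continuous with derivative
$(Df)_t^2-f_t^2$, so
\begin{equation}\label{hardy}
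\int_0^t(Df)_u^2\,du=\int_0^tf_u^2\,du+\frac{F_t^2}{T-t},\qquad t\in[0,T).
\end{equation}
Letting $t\uparrow T$ gives
\begin{align}
Df\in L^2[0,T]\quad&\Longrightarrow\quad f\in L^2_0,\label{closes}\\
f\in L^2_0\quad&\Longrightarrow\quad
\int_0^T(Df)_t^2\,dt=\int_0^Tf_t^2\,dt.\label{iso}
\end{align}
Indeed, in the first case both terms on the right of \eqref{hardy} stay bounded,
so $f\in L^2[0,T]$ and $F_t\to0$. In the second case $F_t=-\int_t^Tf_udu$, so
$F_t^2/(T-t)\leq\int_t^Tf_u^2du\to0$ by the Cauchy--Schwarz inequality.

\medskip\noindent\textbf{Step II: Conditioning.}
We apply $D$ to processes path by path, and write
$\|X\|^2:=\mathbb E\big[\int_0^TX_t^2dt\big]\in[0,\infty]$ for any jointly
measurable $X$, adapted or not. Put
\[
G_t:=\frac{M_T}{T}-S_t,\qquad R_t:=Y_t-S_t.
\]
Since $M_T=\int_0^TS_udu\in L^2(\mathbb P)$, the paths of $G$ lie in $L^2_0$ and
$\|G\|<\infty$. The process $R$ is adapted and RCLL on $[0,T)$.

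Integration by parts gives $(T-t)Y_t=M_t-\int_0^tY_udu$, that is,
$(DY)_t=M_t/(T-t)$. Also, $D$ maps the constant path $M_T/T$ to $M_T/(T-t)$.
Hence, for $\psi\in\mathcal A_0$ and $t<T$,
\[
\big(D(G-\psi)\big)_t=\frac{M_T-M_t}{T-t}+\big(D(R-\psi)\big)_t.
\]
The first term on the right is in $L^2(\mathbb P)$ and has zero mean given
$\mathcal F_t$, while the second is $\mathcal F_t$-measurable. Their second
moments therefore add. (If the second term is not in $L^2(\mathbb P)$, then
neither is the sum.) Integrating over $t$ and using \eqref{iso} on the left, we
get
\begin{equation}\label{split}
\|G-\psi\|^2=c+\|D(R-\psi)\|^2,\qquad\text{where}\quad
c:=\int_0^T\frac{\mathbb E[(M_T-M_t)^2]}{(T-t)^2}\,dt.
\end{equation}
The choice $\psi=0$ shows that $c$ and $\|DR\|$ are finite. By \eqref{closes},
$R\in\mathcal A_0$. Thus \eqref{iso} applies to $R-\psi$ as well, and
\eqref{split} becomes
\begin{equation}\label{pyth}
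\|G-\psi\|^2=c+\|R-\psi\|^2,\qquad\psi\in\mathcal A_0.
\end{equation}

\medskip\noindent\textbf{Step III: Completing the square.}
The substitution $\psi=\Lambda(\phi+\Phi_0/T)$ is a bijection from
$\mathcal A_{\Phi_0}$ onto $\mathcal A_0$, and $\psi=R$ corresponds to
$\phi=\hat\phi$. In particular $\hat\phi$ is admissible. As
$\int_0^T\psi_tdt=0$, we have $-\int_0^T\psi_tS_tdt=\int_0^T\psi_tG_tdt$, and
\eqref{payoff} reads
\begin{equation}\label{square}
V^{\Phi_0,\phi}_T=-\frac{\Phi_0^2\Lambda}{2T}
+\Phi_0\left(\frac{M_T}{T}-S_0\right)
+\frac{1}{2\Lambda}\int_0^T\big(G_t^2-(G_t-\psi_t)^2\big)dt.
\end{equation}
By \eqref{pyth}, used at $0$ and at $\psi$, we have $\|R\|<\infty$ and
$\|G\|^2-\|G-\psi\|^2=\|R\|^2-\|R-\psi\|^2$. Since
$\mathbb E[M_T]=\mathbb E[M_0]$ and $\psi-R=\Lambda(\phi-\hat\phi)$, taking
expectations in \eqref{square} yields
\[
\mathbb E\big[V^{\Phi_0,\phi}_T\big]
=v-\frac{\Lambda}{2}\|\phi-\hat\phi\|^2\in[-\infty,v]
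\qquad\text{for every }\phi\in\mathcal A_{\Phi_0}.
\]
The number $v$ is finite, so it is attained exactly when $\phi=\hat\phi$ holds
$dt\otimes\mathbb P$-almost everywhere.
\end{proof}

\begin{remark}
The process $\alpha:=DR$ is the forecast of the average remaining price, less
the current price:
\begin{equation}\label{alpha}
\alpha_t=\frac{M_t-\int_0^tS_udu}{T-t}-S_t
=\mathbb E\left[\frac{1}{T-t}\int_t^TS_u\,du\,\Big|\,\mathcal F_t\right]-S_t.
\end{equation}
Write $\hat\Phi_t:=\Phi_0+\int_0^t\hat\phi_udu$. The definition of $D$ and
\eqref{iso} give
\begin{equation}\label{feedback}
\hat\phi_t=-\frac{\hat\Phi_t}{T-t}+\frac{\alpha_t}{\Lambda},
\qquad \|S-Y\|=\|\alpha\|.
\end{equation}
So both the strategy and the value can be expressed without a stochastic
integral. Feedback rules of this type are familiar from trading with signals;
see, e.g., \cite{BMO}.
\end{remark}

Two extreme cases can be read off from the proof.

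\begin{exm}
If $S$ is a square integrable martingale, then $\alpha=0$. By \eqref{feedback},
$Y=S$, and it is optimal to trade at the constant rate $-\Phi_0/T$.

Now let $S$ be any price as in Theorem \ref{main}, and suppose that the investor
is told its whole path at time $0$. By \eqref{square} she chooses $\psi=G$. Her
expected payoff exceeds $v$ by $(\|G\|^2-\|R\|^2)/(2\Lambda)=c/(2\Lambda)$. Thus
the constant in \eqref{split} measures the worth of perfect foresight.
\end{exm}

\section{The Case of a Fractional Brownian Price}
\noindent
This section is an illustration and plays no part in the proof. We apply
\eqref{feedback} to two of the information flows studied in \cite{DG}. Let $S$
be a fractional Brownian motion with Hurst parameter $H\in(0,1)$. By \cite{NVV},
there are a Brownian motion $W$, with the same augmented filtration
$(\mathcal F^W_t)$ as $S$, and a deterministic kernel $Z_H\in L^2([0,T]^2)$ such
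that $Z_H(t,s)=0$ for $s\geq t$ and $S_t=\int_0^TZ_H(t,s)dW_s$.

Fix $\Delta\in[0,T]$ and take $\mathcal F_t:=\mathcal F^W_{(t+\Delta)\wedge T}$.
The case $\Delta=0$ is that of standard information, and $\Delta>0$ describes an
insider. With
\[
K_H(t,s):=\frac{1}{T-t}\int_t^TZ_H(u,s)\,du-Z_H(t,s),
\]
formula \eqref{alpha} becomes
$\alpha_t=\int_0^{(t+\Delta)\wedge T}K_H(t,s)dW_s$. Since $S$ is centered,
\eqref{value} and \eqref{feedback} give
\[
v=-\frac{\Phi_0^2\Lambda}{2T}
+\frac{1}{2\Lambda}\int_0^T\!\int_0^{(t+\Delta)\wedge T}K_H(t,s)^2\,ds\,dt.
\]
The information of the investor enters only through the upper limit of the inner
integral. For $H=1/2$ we have $K_H(t,s)=\frac{T-s}{T-t}$ if $s\geq t$, and
$K_H(t,s)=0$ otherwise. For $\Delta>0$ the double integral then equals
\[
\Delta T-\frac{\Delta^2}{2}-\frac{\Delta^3}{3T}-\Delta^2\log\frac{T}{\Delta}.
\]

\end{document}
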